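# The shapes of the output entropy under a power constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payaró and Palomar proved that the entropy of $\Lambda^{1/2}X+W$ is concave in the diagonal power allocation $\Lambda$ when the noise $W$ is white Gaussian. We ask which functions this entropy can be at fixed total power, up to a positive factor, an additive constant and an arbitrarily small uniform error. For Gaussian noise and arbitrary signals, we obtain exactly the continuous concave functions, on any compact convex family of allocations whose dimension is at most the number of uses of each channel. For a Gaussian signal and arbitrary noises, we obtain all continuous functions, in every dimension $n\ge2$. Hence the entropy power is not concave in the covariance of a Gaussian summand, which settles a question left open in 2009. It is, however, superharmonic on certain planes of covariances. We also determine exactly which compact convex families of covariances with at most two parameters admit all continuous functions.

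## I. Introduction

A random vector $Y\in\mathbb R^n$ with density $p$ has differential entropy and entropy power [1]
$$h(Y)=-\mathsf E\log p(Y),\qquad N(Y)=\frac1{2\pi e}\,e^{2h(Y)/n},$$
where logarithms are natural. We study these quantities at the output of the channel
$$Y=K^{1/2}X+W. \tag{1}$$
Here $n\ge2$, and the signal $X$ and the noise $W$ are independent with finite second moments. The matrix $K$ lies in the cone $\mathbb S^n_+$ of positive semidefinite matrices.

### A. Costa's inequality and its multivariate form

Costa [2] showed that, if either $X$ or $W$ is Gaussian, then $N(Y)$ is concave along the ray $K=t\mathbf I$. Shorter proofs are due to Dembo [3] and Villani [4].

Payaró and Palomar [5] gave each component its own power. For white Gaussian $W$ and $K=\Lambda=\operatorname{diag}(\lambda)$, they proved that $h(Y)$ and $N(Y)$ are jointly concave in $\lambda$. Allocating power to maximize $I(X;Y)$ is therefore a convex problem for every constellation.

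### B. Varying the covariance of the Gaussian term

Now let the signal be white Gaussian and the noise arbitrary. Then $K$ is the covariance of the Gaussian summand, and $I(X;Y)=h(Y)-h(W)$ is the rate of a Gaussian codebook in non-Gaussian noise.

In [6, Sec. V], Payaró and Palomar reported numerical evidence that $N(Y)$ is concave in this covariance, and left the proof open. As far as we know, the question has remained open. The vector Costa inequality of Liu, Liu, Poor and Shamai [7] is a different statement. Courtade, Han and Wu [8] showed that it holds for commuting matrices and can fail otherwise. Both summands are Gaussian in their counterexample, and in that case $N(Y)$ is concave in $K$.

Related concavity properties are known to fail in other models. Kireeva and Mourrat [9] treat repeated observations through non-Gaussian channels, and Luo [10] treats weighted sums of two non-Gaussian scalars.

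### C. Aim of the paper

We turn the question of [5] around and ask: *which functions of the power allocation can the entropy be?*

Fix a compact family $\mathcal K\subset\mathbb S^n_+$, and fix one of $X,W$ to be standard Gaussian. A continuous function $g$ on $\mathcal K$ is a **shape** if, for every $\delta>0$, there are a distribution for the other vector and numbers $a>0$, $b\in\mathbb R$ such that
$$\sup_{K\in\mathcal K}\,\bigl|a\,h(Y)+b-g(K)\bigr|\le\delta .$$
The constants $a$ and $b$ do not affect concavity, the ranking of allocations or the location of optima. We do not bound $a$, so the entropy variations that produce a shape may be small.

Our results are as follows.

1. For Gaussian noise and fixed total power, the shapes are exactly the continuous concave functions, provided that $\mathcal K$ is a convex family of allocations of dimension at most the number of uses of each channel (Theorem 1).
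2. For a Gaussian signal, every continuous function is a shape on the diagonal matrices of given trace. The same holds on the covariances with given diagonal (Theorem 2).
3. For a Gaussian signal, $N(Y)$ is always superharmonic on certain planes of covariances (Theorem 3). On convex families with at most two parameters, all continuous shapes occur unless this property or monotonicity prevents it (Theorem 4).

Some of the tools are borrowed. Periodic perturbations with frequencies summing to zero, placed under a Gaussian envelope, were used by Zou, Fan, Gao and Wang [11] to disprove the log-convexity of Fisher information along the heat flow. An earlier perturbative method is that of Abbe and Zheng [12]. The rare-symbol expansion in Theorem 1 is familiar from capacity per unit cost [13]. What we add is the use of backgrounds whose entropy is constant on $\mathcal K$, and an argument that excludes linear differential inequalities of all orders at once.

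## II. Mathematical preliminaries

Throughout this section $X$ is standard Gaussian. The noise is assumed **admissible**, meaning that it has finite second moments and finite entropy. We write
$$H_W(K)=h(K^{1/2}X+W).$$
The space $\mathbb S^n$ of symmetric matrices carries the inner product $\operatorname{tr}(AB)$.

**Lemma 1.** *The function $H_W$ is continuous on $\mathbb S^n_+$ and nondecreasing in the semidefinite order. For $K\succ0$, let $\Gamma=-\nabla^2\log p(Y)$, and let $J=\mathsf E\,\Gamma\succeq0$ be the Fisher information matrix of $Y$. The derivatives in a direction $D\in\mathbb S^n$ are*
$$\partial_DH_W=\tfrac12\operatorname{tr}(JD),\qquad \partial_D^2H_W=-\tfrac12\,\mathsf E\operatorname{tr}(\Gamma D\Gamma D). \tag{2}$$

*Proof.* The formulas are [6, Eqs. (44) and (51)], in the numbering of the arXiv version. Monotonicity holds because adding an independent vector cannot decrease entropy.

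By data processing,
$$H_W(K+\delta\mathbf I)-H_W(K)\le H_W(\delta\mathbf I)-H_W(0)=:\omega(\delta).$$
Entropy is upper semicontinuous under weak convergence with convergent second moments, so $\omega(\delta)\to0$ as $\delta\downarrow0$. Monotonicity then gives $|H_W(K)-H_W(K')|\le\omega(\|K-K'\|)$, where the norm is the operator norm. ∎

**Lemma 2.** *Let $W_1,\dots,W_r$ be admissible, and let $u_1,\dots,u_r$ be distinct vectors. Let $\Theta$ be an independent random index with probabilities $\pi_j$ and Shannon entropy $H(\Theta)$. For $W^{(R)}=W_\Theta+Ru_\Theta$,*
$$H_{W^{(R)}}\longrightarrow\sum_j\pi_jH_{W_j}+H(\Theta)\qquad(R\to\infty)$$
*uniformly on $\mathcal K$. Consequently, the shapes form a closed convex cone in $C(\mathcal K)$ that contains the constants.*

*Proof.* We have $h(Y)=h(Y|\Theta)+H(\Theta)-H(\Theta|Y)$. By Chebyshev's inequality, the nearest of the points $Ru_j$ to $Y$ identifies $\Theta$ with error probability $O(R^{-2})$, uniformly on $\mathcal K$. Fano's inequality gives $H(\Theta|Y)\to0$.

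This proves the limit, and with it the convexity. The other properties follow from the definition of a shape. ∎

Next we introduce periodic noises. A **wave** is a strictly positive finite sum
$$\rho(x)=1+\sum_jc_j\cos(l_j^Tx),$$
whose frequencies $l_j\neq0$ lie in the integer span of some basis of $\mathbb R^n$. Let $\langle\cdot\rangle$ denote the average over a period cell, and set
$$\rho_K(x)=1+\sum_jc_je^{-l_j^TKl_j/2}\cos(l_j^Tx),\qquad S_\rho(K)=-\langle\rho_K\log\rho_K\rangle .$$
For $K\succeq0$ we have $\rho_K(x)=\mathsf E\rho(x+K^{1/2}X)>0$. The function $S_\rho$ is also defined, and real analytic, on a full neighborhood of $0$ in $\mathbb S^n$.

**Lemma 3.** *Let $\rho$ be a wave, and let $W_R$ have density proportional to $\rho(x)e^{-|x|^2/(2R^2)}$. Then*
$$H_{W_R}(K)-\tfrac n2\log(2\pi eR^2)\longrightarrow S_\rho(K)\qquad(R\to\infty)$$
*uniformly on $\mathcal K$. In particular, $S_\rho$ is a shape.*

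*Proof.* See Appendix A. ∎

We now show that a missing shape forces a differential inequality. For a real homogeneous polynomial $P$ of degree $d\ge1$ on $\mathbb S^n$, put $P[f]=(P(-2\nabla)f)(0)$. This combination of derivatives of order $d$ is characterized by
$$P\bigl[K\mapsto e^{-\operatorname{tr}(AK)/2}\bigr]=P(A).$$
Call $P$ a **rule** if $P[S_\rho]\le0$ for every wave $\rho$. For example, concavity of all the $S_\rho$ at $0$ in a direction $D$ means that $P(A)=(\operatorname{tr}AD)^2$ is a rule.

We say that $P$ **acts within** a subspace $\mathcal V\subset\mathbb S^n$ if $P(A)$ depends only on the orthogonal projection of $A$ onto $\mathcal V$. In that case, $P[f]$ depends only on the restriction of $f$ to $\mathcal V$.

**Proposition 4.** *If some continuous function on $\mathcal K$ is not a shape, then a nonzero rule acts within $\mathcal V=\operatorname{span}(\mathcal K-\mathcal K)$.*

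*Proof.* By Lemma 2 and the Hahn–Banach and Riesz theorems, there is a nonzero finite signed measure $\mu$ on $\mathcal K$ such that $\int g\,d\mu\le0$ for every shape $g$. It annihilates the constants. By the Stone–Weierstrass theorem, it does not annihilate all polynomials.

Let $d\ge1$ be the least degree of a polynomial that $\mu$ does not annihilate, and define
$$P(A)=\int\bigl(-\tfrac12\operatorname{tr}(AK)\bigr)^d\,d\mu(K).$$
The $d$th powers of linear forms span the forms of degree $d$, so $P\ne0$. Fix $K_0\in\mathcal K$. Since $\mu$ annihilates lower degrees, replacing $K$ by $K-K_0$ in the integrand leaves $P$ unchanged. Hence $P$ acts within $\mathcal V$.

Let $\rho$ be a wave and $s>0$. Lemma 3, applied to the wave $\rho(\sqrt s\,x)$, shows that $K\mapsto S_\rho(sK)$ is a shape. Taylor's formula gives
$$0\ge\int S_\rho(sK)\,d\mu(K)=\frac{s^d}{d!}P[S_\rho]+O(s^{d+1}).$$
Letting $s\downarrow0$ shows that $P$ is a rule. ∎

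A vector $k\in\mathbb R^n$ is **null** for $\mathcal V$ if $k^TDk=0$ for all $D\in\mathcal V$. Suppose that $P$ acts within $\mathcal V$, and let $\sigma$ be a wave whose frequencies are all null for $\mathcal V$. The choice $\sigma=1$ is always allowed. Then $\sigma_K=\sigma$ for $K\in\mathcal V$.

Consider a wave $\rho=\sigma+\sum_js_j\cos(l_j^Tx)$ with small amplitudes $s_j$. Expanding $\eta(t)=-t\log t$ around $\sigma$ gives
$$P[S_\rho]=\sum_{q\ge1}\frac1{q!}\sum_{j_1,\dots,j_q}s_{j_1}\cdots s_{j_q}\Bigl\langle\eta^{(q)}(\sigma)\prod_{i=1}^q\cos(l_{j_i}^Tx)\Bigr\rangle\,P\Bigl(\sum_{i=1}^ql_{j_i}l_{j_i}^T\Bigr). \tag{3}$$
Termwise differentiation is valid because $S_\rho$ is jointly analytic in $(s,K)$ near the origin. The next two lemmas come from (3).

**Lemma 5.** *If $P$ is a rule and $P(uu^T)=0$ for all $u\in\mathbb R^n$, then $P=0$.*

*Proof.* Let $2\le r\le n$, and assume that $P$ vanishes on the positive semidefinite matrices of rank less than $r$. Take linearly independent $l_1,\dots,l_r$, put $l_0=-(l_1+\dots+l_r)$, and apply (3) with $\sigma=1$.

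A term of order $q$ can be nonzero only under two conditions:

- At least $r$ distinct indices occur, since otherwise the value of $P$ is zero.
- Some choice of signs gives $\sum_i\pm l_{j_i}=0$, since otherwise the average is zero.

In the second condition, the net coefficients of $l_0,\dots,l_r$ must all equal the same integer. If this integer is zero, every index that occurs does so at least twice, and $q\ge2r>r+1$. If it is not zero, all $r+1$ indices occur. Therefore
$$P[S_\rho]=2^{-r}\eta^{(r+1)}(1)\,s_0s_1\cdots s_r\,P\Bigl(\sum_{j=0}^rl_jl_j^T\Bigr)+O(|s|^{r+2}).$$
The left side is nonpositive, $\eta^{(r+1)}(1)\ne0$, and the sign of $s_0$ is free. Thus $P(\sum_{j=0}^rl_jl_j^T)=0$.

With $B=[l_1\ \cdots\ l_r]$ and $\mathbf 1$ the all-ones vector, this matrix equals $B(\mathbf I+\mathbf 1\mathbf 1^T)B^T$. Every positive semidefinite matrix of rank $r$ has this form. By induction, $P$ vanishes on $\mathbb S_+^n$, which has nonempty interior. ∎

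**Lemma 6.** *If a rule $P$ acts within $\mathcal V$ and $k$ is null for $\mathcal V$, then for every $u\in\mathbb R^n$ the polynomial*
$$\psi(t)=P\bigl((u+tk)(u+tk)^T\bigr)$$
*is constant.*

*Proof.* We may assume $k\ne0$ and, by continuity, that $u$ and $k$ are linearly independent. Fix $t\ne0$ and $0<\alpha<1$. Apply (3) with
$$\sigma=1-\alpha\cos(tk^Tx),\qquad l_1=u,\qquad l_2=u+tk .$$
The terms of order one vanish on averaging over the phase $u^Tx$.

Let $d=\deg P$. Since $kk^T\perp\mathcal V$ and
$$l_1l_1^T+l_2l_2^T=2\bigl(u+\tfrac t2k\bigr)\bigl(u+\tfrac t2k\bigr)^T+\tfrac{t^2}2kk^T,$$
we have $P(l_1l_1^T+l_2l_2^T)=2^d\psi(t/2)$. Using $\eta''(\sigma)=-1/\sigma$, we get
$$P[S_\rho]=-2^{d-2}\langle\sigma^{-1}\rangle\bigl(s_1^2\psi(0)+2\theta s_1s_2\psi(t/2)+s_2^2\psi(t)\bigr)+O(|s|^3),$$
where
$$\theta=\frac{\langle\sigma^{-1}\cos(tk^Tx)\rangle}{\langle\sigma^{-1}\rangle}=\frac{1-\sqrt{1-\alpha^2}}\alpha .$$
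Because $P$ is a rule, the quadratic form in parentheses is positive semidefinite. Letting $\alpha\uparrow1$ gives
$$\psi(t/2)^2\le\psi(0)\psi(t).$$
If $\psi$ had positive degree, this would fail for large $t$. ∎

**Proposition 7.** *If a rule $P$ acts within $\mathcal V$ and $k$ is null for $\mathcal V$, then $P$ acts within*
$$\mathcal V^k=\{D\in\mathcal V:Dk=0\}.$$

*Proof.* Rules are stable under linear changes of coordinates. Indeed, for invertible $B$ and $\rho^B(x)=\rho(Bx)$ we have $S_{\rho^B}(K)=S_\rho(BKB^T)$. The polynomial $Q(A)=P(B^TAB)$ therefore satisfies $Q[S_\rho]=P[S_{\rho^B}]\le0$.

The case $k=0$ is trivial, so after a rotation and a rescaling of $k$ we may take $k=e_1$. Since $k$ is null, $P$ does not depend on $A_{11}$. Assume $P\neq 0$ and write
$$P=P_0+\dots+P_r,\qquad P_r\ne0,$$
where $P_j$ is homogeneous of degree $j$ in the variables $A_{12},\dots,A_{1n}$.

With $B=\operatorname{diag}(\tau,1,\dots,1)$, the rules $\tau^{-r}P(BAB)$ converge coefficientwise to $P_r$ as $\tau\to\infty$. Hence $P_r$ is a rule.

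By Lemma 6, $P(uu^T)$ does not depend on $u_1$. Its part of degree $r$ in $u_1$ is $P_r(uu^T)$. If $r\ge1$, this part vanishes, and Lemma 5 gives the contradiction $P_r=0$.

Thus $P$ does not depend on the first row and column of $A$. It is therefore invariant under translations by both $\mathcal V^\perp$ and $\{uk^T+ku^T:u\in\mathbb R^n\}$. The sum of these two spaces is $(\mathcal V^k)^\perp$. ∎

## III. Main results of the paper

We begin with Gaussian noise, where a direct construction suffices. We then use Section II for a Gaussian signal.

### A. Warm up: Gaussian noise

Suppose that each of $m$ channels is used $L$ times, so that $n=mL$ and $K=\operatorname{diag}(\lambda)\otimes\mathbf I_L$. The case $L=1$ is the setting of [5].

**Theorem 1.** *Let $W$ be standard Gaussian. Let $\mathcal K$ be a compact convex subset of $\{\lambda\in\mathbb R_+^m:\sum_i\lambda_i=1\}$ of affine dimension $d\le L$. Then the shapes on $\mathcal K$ are exactly the continuous concave functions, and finitely supported signals suffice to obtain them.*

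This covers every segment when $L=1$, and the whole simplex when $L\ge m-1$.

*Proof.* Shapes are concave by [5, Th. 1], which states that $h(Y)$ is concave in the diagonal entries of $K$. We prove the converse.

First, there is an $L\times m$ matrix $U$ with entries $\pm L^{-1/2}$ such that $\lambda\mapsto U\lambda$ is injective on the affine hull of $\mathcal K$. To see this, let the columns of $B$ be a basis of $\operatorname{span}(\mathcal K-\mathcal K)$. The determinant of the first $d$ rows of $UB$ is a nonzero polynomial in $U$ that is affine in each entry. It cannot vanish at all vertices of a cube. Note that the columns $u_1,\dots,u_m$ of $U$ are unit vectors.

A continuous concave function on $\mathcal K$ is a uniform limit of finite minima of affine functions. By the choice of $U$, it suffices to treat
$$g(\lambda)=-\max_{1\le j\le r}\,(t_j^TU\lambda+b_j),$$
with distinct $t_j\in\mathbb R^L$.

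Fix $R>0$. Let $T$ take the value $t_j$ with probability $\pi_j=Z^{-1}e^{|t_j|^2/2+Rb_j}$, where $Z$ normalizes. The signal is
$$X=\begin{cases}(T,\dots,T)&\text{with probability }1-\epsilon,\\ R\,(u_1,\dots,u_m)&\text{with probability }\epsilon.\end{cases}$$
Let $p_0$ and $p_1$ be the output densities in these two cases, and let $\phi$ be the standard Gaussian density. Since $\sum_i\lambda_i=1$,
$$p_0(y)=\frac{\phi(y)}Z\sum_j\exp\Bigl(t_j^T\sum_i\sqrt{\lambda_i}\,y_i+Rb_j\Bigr).$$
The map $t\mapsto(\sqrt{\lambda_1}\,t,\dots,\sqrt{\lambda_m}\,t)$ is an isometry, so $h(p_0)$ does not depend on $\lambda$. For $p=(1-\epsilon)p_0+\epsilon p_1$, we have
$$h(Y)=(1-\epsilon)h(p_0)-\epsilon\int p_1\log p_0-\mathrm{KL}(p\,\|\,p_0). \tag{4}$$

With $G$ standard Gaussian in $\mathbb R^L$,
$$-\int p_1\log p_0=\tfrac n2\log(2\pi e)+\tfrac{R^2}2+\log Z-\mathsf E\log\sum_je^{R(t_j^TU\lambda+b_j)+t_j^TG}.$$
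The last expectation differs from $-Rg(\lambda)$ by at most $C=\log r+\sqrt L\max_j|t_j|$.

For the remaining term in (4), bound relative entropy by the $\chi^2$ divergence, and bound $p_0$ below by its first Gaussian component. This gives
$$0\le\mathrm{KL}(p\,\|\,p_0)\le\epsilon^2\int\frac{p_1^2}{p_0}\le\epsilon^2C_R,\qquad C_R=\pi_1^{-1}e^{(R+|t_1|)^2}.$$
Hence, for a constant $c$ independent of $\lambda$,
$$\sup_{\mathcal K}\Bigl|\frac{h(Y)-c}{\epsilon R}-g\Bigr|\le\frac{C+\epsilon C_R}R .$$
Choose $R$ large and then $\epsilon$ small. ∎

### B. Arbitrary shapes with a Gaussian signal

From now on $X$ is standard Gaussian and $W$ is admissible.

Call a subspace $\mathcal V\subset\mathbb S^n$ **collapsible** if it can be reduced to $\{0\}$ by finitely many steps $\mathcal V\mapsto\mathcal V^k$, where each $k$ is null for the current subspace. A null vector stays null for every smaller subspace. Thus $\mathcal V$ is collapsible whenever its null vectors span $\mathbb R^n$.

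**Theorem 2.** *Let $X$ be standard Gaussian, and let $\mathcal K\subset\mathbb S_+^n$ be compact. If $\operatorname{span}(\mathcal K-\mathcal K)$ is collapsible, then every continuous function on $\mathcal K$ is a shape. This applies to:*

1. *the diagonal covariances of a given trace;*
2. *the covariances with a given diagonal;*
3. *any segment $[K_0,K_1]$ such that $K_1-K_0$ has eigenvalues of both signs;*
4. *the matrices $K\otimes\mathbf I_L$ with $K\in\mathbb S^m_+$ of a given trace, when $L\ge m$.*

*Proof.* Suppose that some continuous function is not a shape. Proposition 4 gives a nonzero rule acting within $\operatorname{span}(\mathcal K-\mathcal K)$. By repeated use of Proposition 7, it acts within $\{0\}$, so it is constant. A constant homogeneous polynomial of positive degree is zero, which is a contradiction.

In each of the four cases, the null vectors span.

1. Take the vectors in $\{-1,1\}^n$.
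2. Take the coordinate vectors.
3. Choose a basis $f_i$ in which the quadratic form of $K_1-K_0$ is diagonal with entries in $\{1,-1,0\}$. Take $f_i\pm f_j$ for each pair of nonzero entries of opposite signs, and $f_i$ for each zero entry.
4. Stack the rows of an $m\times L$ matrix with orthonormal rows into a vector $k$. Then $k^T(K\otimes\mathbf I_L)k=\operatorname{tr}K$, so $k$ is null. Changing the sign of one row and subtracting isolates that row, which can be any unit vector. ∎

**Corollary 8.** *Let $X$ be standard Gaussian and $n\ge2$.*

1. *The entropy power, or the entropy, is concave on a segment $[K_0,K_1]\subset\mathbb S_+^n$ for every admissible noise if and only if $K_1-K_0$ is semidefinite. Otherwise, for some noise, its value at the midpoint is below its values at both endpoints.*
2. *At fixed positive total power, $I(X;Y)$ can have arbitrarily many local maxima as a function of the diagonal allocation.*
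3. *There is a noise, invariant under all permutations and sign changes of the coordinates, for which the uniform allocation is strictly worse than giving all the power to one component.*

*Proof.* For $D\succeq0$ and $K\succ0$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}JD)^2\le\mathsf E\bigl(\operatorname{tr}D^{1/2}\Gamma D^{1/2}\bigr)^2\le n\,\mathsf E\operatorname{tr}(\Gamma D\Gamma D).$$
By (2), this is $\partial_D^2N\le0$, as in the usual proof of Costa's inequality [4]. Continuity extends concavity to singular $K$, and concavity of $N$ implies that of $h$. If $K_1-K_0$ is indefinite, parametrize the segment by $t\in[0,1]$ and apply Theorem 2 to $g=(t-\frac12)^2$.

For part 2, take $g$ to be a sum of bumps of height one with disjoint supports. An approximation within $1/3$ has a local maximum inside each support.

For part 3, choose a noise $W$ whose rescaled entropy approximates $g(\lambda)=|\lambda|^2$. Apply Lemma 2 with equal weights to the noises $QW$ and the vectors $Qu$, where $Q$ runs over the signed permutation matrices and $u=(1,2,\dots,n)^T$. The resulting noise is invariant. Since $H_{QW}(\Lambda)=H_W(Q^T\Lambda Q)$ and $g$ is symmetric, its rescaled entropy still approximates $g$. ∎

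Part 1 answers the question in [6] in the negative, already for diagonal $2\times2$ covariances.

**Remark 9.** The simplest counterexample can be checked directly. Let $n=2$, $\lambda_1+\lambda_2=1$ and
$$\rho(x)=1-\tfrac12\cos x_1\cos x_2+s(\cos2x_1+\cos2x_2).$$
The frequencies $(1,\pm1)$ are damped by $e^{-1/2}$ under every allocation. With $\alpha=\frac12e^{-1/2}$, it follows that
$$S_\rho(\Lambda)=\text{const}+s\,c\,(e^{-2\lambda_1}+e^{-2\lambda_2})+O(s^2),$$
where
$$c=-\bigl\langle\cos2x_1\,\log(1-\alpha\cos x_1\cos x_2)\bigr\rangle .$$
Expanding the logarithm gives only nonnegative contributions to $c$, and the quadratic one is $\alpha^2/16$. For small $s>0$, the equal split is therefore worse than both extreme allocations. Lemma 3 transfers this to a smooth noise density on $\mathbb R^2$.

**Remark 10.** Although the shapes are arbitrary, the gain from the failure of concavity is bounded. Appendix B shows that time sharing between covariances with a positive definite mean raises the mutual information by a factor of at most $e/(e-1)$.

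### C. A superharmonic form of Costa's inequality

In case 1 of Theorem 2, the word "diagonal" cannot be dropped. The reason is the following inequality, in which $v^T$ is the plain transpose and $v^*$ is the conjugate transpose.

**Theorem 3.** *Let $X$ be standard Gaussian and $W$ admissible. For $K_0\in\mathbb S^n$ and $v\in\mathbb C^n$, put*
$$K(z)=K_0+\operatorname{Re}(z\,vv^T),\qquad z\in\mathbb C .$$
*Then $e^{2h(Y)}$, $N(Y)$ and $h(Y)$ are superharmonic in $z$ on every open set where $K(z)\succeq0$. Where $K(z)\succ0$,*
$$\Delta_z\,e^{2h(Y)}=e^{2h(Y)}\Bigl(|v^TJv|^2-\mathsf E\bigl[(v^*\Gamma v)^2\bigr]\Bigr)\le0. \tag{5}$$

*Proof.* Write $vv^T=D_1+iD_2$ with $D_1,D_2$ real, so that $K(x+iy)=K_0+xD_1-yD_2$. Then
$$\operatorname{tr}(\Gamma D_1\Gamma D_1)+\operatorname{tr}(\Gamma D_2\Gamma D_2)=\operatorname{tr}(\Gamma vv^T\Gamma\bar v\bar v^T)=(v^*\Gamma v)^2 .$$
By (2),
$$\Delta_zh=-\tfrac12\mathsf E\bigl[(v^*\Gamma v)^2\bigr],\qquad|\nabla_zh|^2=\tfrac14|v^TJv|^2,$$
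and the chain rule gives the identity in (5).

Since $J\succeq0$, the Cauchy–Schwarz inequality gives $|v^TJv|\le v^*Jv=\mathsf E[v^*\Gamma v]$. The sign in (5) now follows from Jensen's inequality.

For singular $K(z)$, replace $K_0$ by $K_0+\delta\mathbf I$ and let $\delta\downarrow0$. By Lemma 1 the convergence is locally uniform, so superharmonicity is preserved. Finally, $N$ and $h$ are increasing concave functions of $e^{2h}$. ∎

**Corollary 11.** *Let $W$ be admissible, and let $Q$ be a Haar-distributed orthogonal matrix. Then $\bar H(K)=\mathsf E\,H_W(QKQ^T)$ is a Schur-concave function of the eigenvalues of $K$. In particular, if $W$ is spherically symmetric, a white input maximizes the mutual information among Gaussian inputs of given total power.*

*Proof.* Take $K_0=\operatorname{diag}(c,c,\lambda_3,\dots,\lambda_n)\succeq0$ and $v=e_1+ie_2$. The eigenvalues of $K(z)$ are $c\pm|z|,\lambda_3,\dots,\lambda_n$.

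Applying Theorem 3 to $QK_0Q^T$ and $Qv$ and averaging shows that $\bar H(K(z))$ is superharmonic for $|z|<c$. It is also radial and continuous up to the boundary. By the minimum principle, it is nonincreasing in $|z|$.

Thus moving two eigenvalues closer together at fixed sum cannot decrease $\bar H$, which is Schur-concavity. For spherically symmetric noise, $\bar H=H_W$. ∎

Corollary 8 shows that symmetry under permutations and sign changes is not enough for this conclusion.

Theorems 2 and 3 together settle all convex families with at most two parameters. We use Calabi's theorem [14]: *if two real quadratic forms on a space of dimension at least three have no common zero other than the origin, then some linear combination of them is positive definite.*

**Theorem 4.** *Let $X$ be standard Gaussian. Let $\mathcal K\subset\mathbb S^n_+$ be compact and convex, and suppose that $\mathcal V=\operatorname{span}(\mathcal K-\mathcal K)$ has dimension at most two. Every continuous function on $\mathcal K$ is a shape if and only if neither of the following holds:*

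1. *$\mathcal V$ contains a nonzero semidefinite matrix;*
2. *$\mathcal V=\{\operatorname{Re}(z\,vv^T):z\in\mathbb C\}$ for some $v$ with linearly independent real and imaginary parts.*

*Proof.* In case 1, Lemma 1 makes every shape monotone along a nondegenerate segment of $\mathcal K$. In case 2, Theorem 3 makes every shape superharmonic on the relative interior of $\mathcal K$. Either property excludes some continuous functions.

Suppose that neither case holds. By Theorem 2, it suffices to show that $\mathcal V$ is collapsible. If $\dim\mathcal V=1$, then $\mathcal V$ is spanned by an indefinite matrix, whose null vectors span $\mathbb R^n$ by the proof of Theorem 2.

Let $\dim\mathcal V=2$, and let $E$ be the orthogonal complement of the common kernel of the matrices in $\mathcal V$. If $E$ contains a null vector $k\ne0$, then $\mathcal V^k$ has dimension at most one and contains no nonzero semidefinite matrix. It is collapsible, and hence so is $\mathcal V$.

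It remains to exclude the possibility that $E$ contains no such vector. If $\dim E\ge3$, Calabi's theorem would put us in case 1. Since $\dim\mathcal V=2$, we must have $\dim E=2$. Identify $\mathcal V$ with a plane in $\mathbb S^2$, and write it as $A^\perp$ with $A\neq0$.

If $u^TAu=0$ for some $u\ne0$, then $uu^T\in\mathcal V$, which is again case 1. So $A$ is definite, and we may take $A\succ0$. For an $A$-orthonormal basis $f_1,f_2$ of $E$, the plane $\mathcal V$ is spanned by $f_1f_1^T-f_2f_2^T$ and $f_1f_2^T+f_2f_1^T$. This is case 2 with $v=f_1+if_2$, a contradiction. ∎

## IV. Conclusion

At fixed total power, the two summands in (1) play very different roles. With Gaussian noise, the concavity proved in [5] is the only restriction on the shape of the entropy, provided that each channel is used at least as many times as the convex family of allocations has parameters. With a Gaussian signal, every continuous function of the diagonal allocation is a shape. Once arbitrary correlations are also allowed, a restriction reappears in the form of the inequality (5).

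Three questions are not answered here. We do not know whether Theorem 1 holds without the condition $d\le L$, and in particular on the whole simplex when $L=1$ and $m\ge3$. For convex families with three or more parameters, we have only shown that collapsibility is sufficient. Finally, we do not know the best constant in Remark 10.

## Appendix A: Passage from waves to probability densities

We prove Lemma 3. All limits are as $R\to\infty$ and are uniform in $K\in\mathcal K$. Let $\phi_C$ be the centered Gaussian density with covariance $C$.

The density of $W_R$ is $\rho\,\phi_{R^2\mathbf I}/Z_R$, where
$$Z_R=1+\sum_jc_je^{-R^2|l_j|^2/2}\to1 .$$
Its second moments satisfy
$$R^{-2}\,\mathsf E\,W_RW_R^T=Z_R^{-1}\Bigl(\mathbf I+\sum_jc_j(\mathbf I-R^2l_jl_j^T)e^{-R^2|l_j|^2/2}\Bigr)\to\mathbf I .$$

Put $C=R^2\mathbf I+K$ and $M=R^2C^{-1}$, so that $M\to\mathbf I$. Let $G\sim\mathcal N(0,R^2\mathbf I)$ be independent of $X$. Given $G+K^{1/2}X=y$, the vector $G$ has distribution $\mathcal N(My,MK)$. Weighting the joint distribution by $\rho(G)/Z_R$ shows that $Y=K^{1/2}X+W_R$ has density
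$$p(y)=Z_R^{-1}\phi_C(y)\,\rho_{MK}(My).$$
Consequently, with $V\sim\mathcal N(0,R^2M)$,
$$h(Y)=\tfrac12\log\det(2\pi C)+\tfrac12\operatorname{tr}\bigl(C^{-1}\mathsf E\,YY^T\bigr)+\log Z_R-Z_R^{-1}\,\mathsf E\bigl[(\rho_{MK}\log\rho_{MK})(V)\bigr].$$
The first three terms sum to $\frac n2\log(2\pi eR^2)+o(1)$.

In the last term, $\rho_{MK}\to\rho_K$ uniformly in $x$, and these functions lie between $\min\rho>0$ and $\max\rho$. Modulo the periods of $\rho$, the distribution of $V$ has nonconstant Fourier coefficients $e^{-R^2l^TMl/2}$, where $l$ runs over the nonzero points of the frequency lattice. Their sum tends to zero, so this distribution tends to the uniform one in total variation. The last term therefore tends to $S_\rho(K)$. ∎

## Appendix B: A bound on the gain from time sharing

The argument adapts the differential inequality behind the continuous greedy method [15]. Put $I(K)=H_W(K)-H_W(0)$. Let $K$ be random with finitely many values in $\mathbb S_+^n$ and mean $\bar K\succ0$. Set $f(t)=I(t\bar K)$, and let $J_t$ be the Fisher information matrix of the output at covariance $t\bar K$.

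For $t>0$, monotonicity and concavity along semidefinite directions give
$$I(K)\le I(t\bar K+K)\le f(t)+\tfrac12\operatorname{tr}(J_tK).$$
Averaging over $K$ yields $\mathsf E\,I(K)\le f(t)+f'(t)$. Multiply by $e^t$ and integrate over $(0,1]$, using $f(0^+)=0$. The result is
$$\mathsf E\,I(K)\le\frac e{e-1}\,I(\bar K).$$
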